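\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{argmin}

\title{Safe Screening without Curvature or Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening certifies that some coordinates of a sparse estimator are zero. Gap Safe rules need a dual function that is at least locally strongly concave, and their identification time depends on the margin of the inactive coordinates. We remove both dependencies. For an $\ell_1$-regularized problem with any separable, convex and differentiable loss, we compute the exact dual solution with at most $s+1$ smooth unconstrained refits, where $s$ is the number of active coordinates. All other work consists of scalar line searches, derivative evaluations and arithmetic operations, whose number is polynomial in the encoding length of the dictionary alone. The result holds under arbitrary linear constraints, and gives a counterpart of Tardos's theorem for general separable convex objectives. For the Kullback--Leibler, $\beta$-divergence and logistic losses, we deduce that perfect screening takes polynomially many arithmetic operations, and we prove that it is polynomial-time equivalent to PosSLP. Gap Safe tests, in contrast, can require a doubly exponentially small duality gap. We also give a query bound for non-separable losses.
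\end{abstract}

\section{Introduction}

A safe screening rule proves, before a solver has converged, that certain coordinates of the solution vanish. The process is complete once every coordinate that can be discarded has been discarded. This paper asks what it costs to reach that point, and which properties of the loss govern the cost.

\paragraph{A short review of existing guarantees.}
Safe rules were introduced by \citet{EVR12}. The Gap Safe rules of \citet{NFGS17} turn a duality gap into a ball containing the dual solution, provided that the dual function is strongly concave. \citet{DSF21} showed that local strong concavity is enough. This brought $\beta$-divergences into the framework, and led to a loop in which the ball and the curvature bound improve each other. Identification is guaranteed once the radius falls below a multiple of the smallest positive slack of a dual constraint, called the margin \citep{NFS20}. Both the curvature and the margin can be arbitrarily small.

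Guarantees free of such quantities come from combinatorial optimization. \citet{Tar86} solves linear programs in a number of operations that depends only on the constraint matrix. \citet{Veg16} obtained a strongly polynomial algorithm for separable quadratic network flows, and \citet{CLM26} recently extended Tardos's theorem to separable quadratic objectives with arbitrary integer matrices. For general separable convex objectives, approximate solutions can be computed efficiently \citep{HS90,Chu16}, but they reveal the support only above a margin. Exact solution requires some oracle for nonlinear equations \citep{Hoc94}. V\'egh's framework allows general convex costs on networks, under two assumptions. One is an oracle for equality-constrained problems. The other is an oracle for a parametric problem over all cycles, which he implements separately for quadratic costs and for Fisher markets.

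\paragraph{Problem and standing assumptions.}
We consider
\begin{equation}\label{eq:P}
x^\star\in\argmin_{x\in\mathcal C}\;P_\lambda(x):=F(Ax)+\lambda\|x\|_1,\qquad F(z)=\sum_{i=1}^m f_i(z_i),
\end{equation}
where $A\in\R^{m\times n}$ has columns $a_j$, $\lambda>0$, and $\mathcal C$ is $\R^n$ or $\R^n_+$. Each $f_i:\R\to\R$ is convex and differentiable, and a solution exists. Replacing $A$ by $[A,-A]$ if necessary, we take $\mathcal C=\R^n_+$.

The dual solution $\theta^\star=-\nabla F(Ax^\star)/\lambda$ does not depend on $x^\star$. The \emph{margin} of coordinate $j$ is $\delta_j=1-a_j^\T\theta^\star\ge0$, and $\delta_j>0$ implies $x_j^\star=0$. The set $\{j:\delta_j>0\}$ is the most that a test based on a dual safe region can discard. A coordinate is \emph{active} if it is nonzero in some solution.

\paragraph{Contributions and outline.}
Section~\ref{sec:setup} rewrites \eqref{eq:P} as a separable program. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}: $\theta^\star$ can be computed exactly in a number of steps bounded independently of the loss, of $\lambda$ and of the margins. Compared with \citet{CLM26}, the objective is an arbitrary separable convex function. Compared with \citet{Veg16}, the matrix is arbitrary and the parametric oracle is no longer assumed. The new tool is a bound on the Newton--Dinkelbach method for costs that depend on the parameter in an arbitrary monotone way. Section~\ref{sec:nonsep} treats non-separable losses. Section~\ref{sec:cases} removes the remaining oracles for the losses of \citet{DSF21} and determines the complexity of perfect screening for them. Longer proofs are in the appendices.

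\section{Screening as a Separable Program}\label{sec:setup}

\subsection{Notations and Definitions}

Distances are measured in $\|\cdot\|_\infty$ unless stated otherwise, and $0\cdot\infty=0$. Let $g_1,\dots,g_N:\R\to\R$ be convex and differentiable, with $N\ge2$. For $I\subseteq[N]$, consider
\begin{equation}\tag{$S_I$}
\min_u\;G(u):=\sum_{e=1}^N g_e(u_e)\quad\text{subject to}\quad Mu=b,\quad u_I\ge0,
\end{equation}
and let $U_I$ be its solution set. Our target is $(S_J)$ for a given set $J$. Problem \eqref{eq:P} is the case
\[
u=(x,z),\quad M=[A,-\mathrm{Id}],\quad b=0,\quad J=[n],\quad g_j(t)=\lambda t,\quad g_{n+i}=f_i .
\]
The gradient $\nabla G$ is constant on $U_I$. Indeed, if $u,u'\in U_I$, then $\nabla G(u)^\T(u'-u)=0$. Hence $u'$, like $u$, minimizes $w\mapsto G(w)-\nabla G(u)^\T w$ over $\R^N$.

\subsection{Circuits}

Let $W=\ker M$. A \emph{circuit} is a nonzero vector of $W$ with inclusion-minimal support. We assume that we know $\kappa\ge1$ such that $|d_e|\le\kappa|d_{e'}|$ for every circuit $d$ and all $e,e'\in\supp d$. If $M$ is rational, Cramer's rule gives such a $\kappa$ with $\log\kappa$ polynomial in the encoding length of $M$.

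Every $w\in W$ is a sum of at most $N$ circuits that \emph{conform} to $w$, meaning that each of their nonzero entries has the sign of the corresponding entry of $w$ \citep[Lemma~2.1]{DNV20}. The following consequence is standard.

\begin{lemma}\label{lem:split}
Let $w\in W$ and $E\subseteq[N]$. Then $w=w'+w''$, where $w',w''\in W$ conform to $w$, $w''_E=0$ and $\|w'\|_\infty\le\kappa\|w_E\|_1$. For every separable convex $G$ and every $u$,
\begin{equation}\label{eq:exch}
G(u+w')+G(u+w'')\le G(u)+G(u+w).
\end{equation}
\end{lemma}
\begin{proof}
In a conformal decomposition of $w$, let $w'$ be the sum of the circuits whose support meets $E$. Each of them satisfies $\|d\|_\infty\le\kappa\|d_E\|_1$, and the norms $\|d_E\|_1$ add up to $\|w_E\|_1$. Inequality \eqref{eq:exch} holds in each coordinate by convexity, since $w'_ew''_e\ge0$.
\end{proof}

\subsection{Basic Operations}

Besides evaluating the derivatives $g_e'$, we access the objective in two ways.
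\begin{itemize}
\item A \emph{refit} takes $I$ and a feasible point $a$, and returns a minimizer of $G$ on $\{u:Mu=b,\ u_I=a_I\}$. For \eqref{eq:P} we only use $a=0$. The refit then minimizes the smooth function $F(A_Bx_B)+\lambda\mathbf 1^\T x_B$ over $\R^B$, where $B=J\setminus I$.
\item A \emph{line search} takes a feasible point $u$ of $(S_I)$ and $d\in W$. It returns the smallest minimizer $\tau(d)$ of $G(u+\tau d)$ among the $\tau\ge0$ that preserve feasibility. This amounts to a ratio test and one monotone scalar equation.
\end{itemize}
The proofs show that every call we make is well defined.

We also solve linear programs. For a rational constraint matrix, optimal primal and dual solutions can be found in a number of arithmetic operations polynomial in the encoding length of the matrix, whatever the costs and right-hand sides. This is due to \citet{Tar86} for rational data, using only $+,-,\times,\div$ and comparisons. For real data, see \citet[Theorem~1.2]{DNV20}. An optimal vertex is then obtained by linear algebra.

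\section{Exploiting Separability Instead of Curvature}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume that $U_J\neq\emptyset$, and let $s$ be the number of coordinates in $J$ that are positive in some solution. Algorithm~\ref{alg:exact} stops after at most $s+1$ rounds and returns $u$ such that $\nabla G(u)=\nabla G(u^\star)$ for all $u^\star\in U_J$. Each round uses
\begin{itemize}
\item one refit,
\item $O(N^2\log^2(N\kappa))$ line searches and linear programs,
\item $O(N^3\log^2(N\kappa))$ derivative evaluations.
\end{itemize}
If $M$ is rational, the total number of arithmetic operations is polynomial in the encoding length of $M$. If each $g_e$ is strictly convex or affine, one more linear program yields a point of $U_J$.
\end{theorem}

For \eqref{eq:P}, the output gives $\theta^\star$ exactly, and with it the set $\{j:\delta_j>0\}$. The next three subsections provide the ingredients: a safe box, a method to find its radius, and a method to shrink it.

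\subsection{A Safe Box}

Fix a feasible point $u$ of $(S_I)$. For $t\ge0$ and $\sigma=\pm1$, define
\[
c_{e,\sigma}(t)=\begin{cases}+\infty&\text{if } e\in I,\ \sigma=-1 \text{ and } t\ge u_e,\\ \sigma g_e'(u_e+\sigma t)&\text{otherwise,}\end{cases}
\qquad
\Psi_t(d)=\sum_{e\in\supp d}|d_e|\,c_{e,\sign d_e}(t).
\]
These quantities are nondecreasing in $t$. The next statement is a proximity bound of the type proved by \citet{HS90}.

\begin{proposition}\label{prop:box}
If $\Psi_t(d)\ge0$ for all $d\in W$, then $(S_I)$ has a solution within distance $N\kappa t$ of $u$.
\end{proposition}
\begin{proof}
Let $v$ be feasible. Among the feasible points with objective at most $G(v)$, let $w$ be closest to $u$ in $\ell_1$. Suppose that $\|w-u\|_\infty>N\kappa t$. A conformal decomposition of $w-u$ then contains a circuit $d$ with $\|d\|_\infty>\kappa t$. Thus $|w_e-u_e|\ge|d_e|>t$ on $\supp d$, and $\Psi_t(d)$ is finite because $w$ is feasible.

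For small $\eta>0$, the point $w-\eta d$ is feasible and closer to $u$. Monotonicity of the $g_e'$ gives $\nabla G(w-\eta d)^\T d\ge\Psi_t(d)\ge0$, so $G(w-\eta d)\le G(w)$, a contradiction. The infimum of $(S_I)$ is therefore attained in the compact box.
\end{proof}

For \eqref{eq:P}, with $u=(x,z)$ and $r=N\kappa t$, we obtain the safe region
\[
-f_i'(z_i+r)\le\lambda\theta_i^\star\le-f_i'(z_i-r),\qquad i\in[m],
\]
which involves no curvature constant. We also record a stability property.

\begin{corollary}\label{cor:pert}
Let $u^\star\in U_I$. Let $\tilde g_e$ be convex and differentiable, and assume that $\tilde g_e'$ takes the value $g_e'(u_e^\star)$ within distance $t$ of $u_e^\star$, for each $e$. Then the problem with objective $\sum_e\tilde g_e$ has a solution within $N\kappa t$ of $u^\star$.
\end{corollary}
\begin{proof}
Form $\Psi_t$ for $\tilde g$ at $u^\star$. If $\Psi_t(d)$ is finite, then $d$ is a feasible direction at $u^\star$ and $\Psi_t(d)\ge\nabla G(u^\star)^\T d\ge0$.
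\end{proof}

\subsection{Finding the Radius}

The distance from $u$ to $U_I$ can be arbitrarily small, so bisection cannot find it in a bounded number of steps. Algorithm~\ref{alg:radius} uses Newton--Dinkelbach steps over the polytope
\[
\Pi=\{p=(p_+,p_-)\in\R^{2N}_+:\ M(p_+-p_-)=0,\ \mathbf 1^\T p=1\}.
\]

\begin{algorithm}[ht]
\caption{$t=\mathtt{Radius}(u,I)$}\label{alg:radius}
\begin{algorithmic}[1]
\State $t\gets0$
\While{$\min_{p\in\Pi}c(t)^\T p<0$}
\State $p\gets$ an optimal vertex, \quad $d\gets(p_+-p_-)/\|p_+-p_-\|_\infty$
\State $t\gets\tau(d)$ \Comment{Line search from $u$}
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:radius}
If $U_I\ne\emptyset$, Algorithm~\ref{alg:radius} stops after $O(N^2\log^2(N\kappa))$ iterations, and its output satisfies
\[
t/\kappa\le\dist(u,U_I)\le N\kappa t .
\]
\end{theorem}

Classical bounds for this method assume that $c(t)$ is affine in $t$ \citep{Rad92}. Here the components of $c(t)$ are unrelated monotone functions, which may behave differently at every scale. The proof is in Appendix~\ref{app:radius}.

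\subsection{Box Refinement}

A smaller box allows a more accurate piecewise-linear model of $G$, and this model certifies a smaller box. Algorithm~\ref{alg:refine} iterates the two steps, in analogy with the sphere refinement of \citet{DSF21}. Polynomial approximation of separable convex programs is due to \citet{Chu16}. We give a version that uses only derivatives, with a proof in Appendix~\ref{app:refine}.

\begin{algorithm}[ht]
\caption{$p=\mathtt{Refine}(u,I,R,\varepsilon)$}\label{alg:refine}
\begin{algorithmic}[1]
\State $Q_e\gets[u_e-R,u_e+R]$, intersected with $\R_+$ if $e\in I$
\Loop
\State $Z\gets\{e: Q_e\text{ has length at most }\varepsilon/(N\kappa)\}$; set $\bar g_e=0$ for $e\in Z$
\State For $e\notin Z$, cut $Q_e$ into $4N$ cells of equal length $h_e$. Let $\bar g_e$ be continuous and piecewise linear, with slope on each cell equal to the mean of $g_e'$ at its two endpoints
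\State $p\gets$ a minimizer of $\sum_e\bar g_e$ on $\{w\in\prod_eQ_e: Mw=b\}$
\State $v\gets$ a multiplier: $v\in W^\perp$, and each $p_e$ minimizes $\bar g_e(t)-v_et$ on $Q_e$
\State For $e\notin Z$, let $t_e^-<p_e<t_e^+$ be the nearest grid points and set $\rho_e\gets\min\{v_e-g_e'(t_e^-),\,g_e'(t_e^+)-v_e\}$, omitting a term if its grid point does not exist
\State \textbf{if} $\rho_e=0$ for all $e\notin Z$ \textbf{then return} $p$
\State For an $e\notin Z$ maximizing $\rho_eh_e$, set $Q_e\gets Q_e\cap[p_e-Nh_e,\,p_e+Nh_e]$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:refine}
If $\dist(u,U_I)\le R$ and $0<\varepsilon\le R$, Algorithm~\ref{alg:refine} returns $p$ with $\dist(p,U_I)\le\varepsilon$ after $O(N\log(N\kappa R/\varepsilon))$ iterations.
\end{proposition}

\subsection{Exact Screening}

The outer loop follows \citet{Tar86} and \citet{Veg16}. Each round certifies one active coordinate and drops its sign constraint. The last round certifies the remaining zeros at once.

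\begin{algorithm}[ht]
\caption{Exact screening}\label{alg:exact}
\begin{algorithmic}[1]
\State $I\gets J$
\Loop
\State $a\gets$ a feasible point of $(S_I)$ minimizing $\|a_I\|_1$ \Comment{$a=0$ for \eqref{eq:P}}
\State $u\gets$ refit at $(I,a)$
\State $t\gets\mathtt{Radius}(u,I)$; \textbf{if} $t=0$ \textbf{then return} $u$
\State $p\gets\mathtt{Refine}\big(u,I,N\kappa t,\;t/(5N\kappa^2)\big)$
\State Remove from $I$ an index $j\in I$ maximizing $p_j$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We maintain the invariant that some $\bar u\in U_J$ is positive on $J\setminus I$. Such a point is a local, hence global, solution of $(S_I)$. Therefore $U_J\subseteq U_I$ and $|J\setminus I|\le s$.

\emph{The refit exists.} Let $v$ satisfy $Mv=b$ and $v_I=a_I$. Apply Lemma~\ref{lem:split} to $w=v-\bar u$ with $E=I$. Since $\bar u+w''$ is feasible for $(S_I)$, \eqref{eq:exch} gives $G(\bar u+w')\le G(v)$. The point $\bar u+w'$ is feasible for the refit and lies within $\kappa\|a_I-\bar u_I\|_1$ of $\bar u$. The refit can thus be restricted to a compact set.

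\emph{A round with $t>0$ preserves the invariant.} Let $u^\star\in U_I$ be within $t/(5N\kappa^2)$ of $p$. Apply Lemma~\ref{lem:split} to $w=u^\star-u$ with $E=I$. Optimality of the refit gives $G(u+w'')\ge G(u)$, so $G(u+w')\le G(u^\star)$ and $u+w'\in U_I$. By Theorem~\ref{thm:radius} and the choice of $a$,
\[
t/\kappa\le\|w'\|_\infty\le\kappa\|u^\star_I-a_I\|_1\le2\kappa\|u_I^\star\|_1 .
\]
Hence $I\ne\emptyset$ and
\[
u_j^\star\ge\frac{t}{2N\kappa^2}-\frac{2t}{5N\kappa^2}>0 .
\]
For small $\eta>0$, the point $(1-\eta)\bar u+\eta u^\star$ belongs to $U_J$ and is positive on $(J\setminus I)\cup\{j\}$.

\emph{Output and cost.} After at most $s$ such rounds we reach $t=0$. Then $u\in U_I\supseteq U_J$, and $\nabla G$ is constant on $U_I$. The counts follow from Theorem~\ref{thm:radius} and Proposition~\ref{prop:refine}. Every constraint matrix used consists of $O(N^2)$ columns of $\pm M$, bordered by entries in $\{0,\pm1\}$. Slopes and cell lengths enter only the costs and right-hand sides, so Tardos's bound applies. Finally, $u_e=u_e^\star$ whenever $g_e$ is strictly convex. If the other $g_e$ are affine, fixing these coordinates leaves a linear program.
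\end{proof}

\subsection{Non-Separable Losses}\label{sec:nonsep}

If only calls to the loss are counted, separability and $\kappa$ can be dropped as well, at a doubly logarithmic price. A \emph{ridge fit} minimizes the objective over a given ellipsoid in a coordinate subspace, and returns the minimizer together with the gradient there.

\begin{theorem}\label{thm:nonsep}
Let $P:\R^n\to\R$ be convex and differentiable. Assume that it has a minimizer over $\R^n_+$ whose nonzero entries lie in $[1/R,R]$, where $R\ge3$ is given. Then $O(n^3\log(2n\log R))$ ridge fits suffice to find an exact minimizer over $\R^n_+$.
\end{theorem}

The proof, in Appendix~\ref{app:nonsep}, is a halving argument over candidate orders of magnitude. Related arguments were used by \citet{HKLM20} for point location and by \citet{CLY24} for contractions. The theorem bounds the number of queries only: the computation between them is not polynomial.

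\section{Particular Cases: Divergences and Logistic Regression}\label{sec:cases}

\subsection{Losses}

We consider the non-quadratic examples of \citet{DSF21}.
\begin{itemize}
\item The $\beta$-divergence, for a fixed rational $\beta\in[1,2)$. Here $A\ge0$, $y\ge0$, $\epsilon>0$, $\mathcal C=\R^n_+$, and $f_i\ge0$ satisfies $f_i'(z)=(z+\epsilon)^{\beta-2}(z+\epsilon-y_i)$. The case $\beta=1$ is the Kullback--Leibler divergence. Below $-\epsilon/2$ we continue $f_i$ by its second-order Taylor polynomial, which leaves \eqref{eq:P} unchanged.
\item The logistic loss $f_i(z)=\log(1+e^z)-y_iz$, with $y_i\in\{0,1\}$ and $\mathcal C=\R^n$.
\end{itemize}
\emph{Perfect screening} is the problem of deciding, from rational data, whether a given coordinate vanishes in every solution. For the Lasso it is solvable in polynomial time by quadratic and linear programming.

\subsection{Complexity of Perfect Screening}

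PosSLP is the problem of deciding whether a straight-line program, built from the constant $1$ and the operations $+,-,\times$, computes a positive integer. A computation on rational inputs that uses polynomially many operations $+,-,\times,\div$ and comparisons can be simulated in polynomial time with a PosSLP oracle \citep{ABKM09}.

\begin{theorem}\label{thm:upper}
For the losses above and rational data of encoding length $L$, the set of active coordinates and the set $\{j:\delta_j>0\}$ can be computed with $\poly(L)$ operations $+,-,\times,\div$ and comparisons.
\end{theorem}

No oracle is assumed here. Conversely, a non-vanishing third derivative is enough to encode arithmetic.

\begin{theorem}\label{thm:lower}
Let $f$ be convex and differentiable, and of class $C^4$ near a point $\bar\tau>0$ at which $f'<0$, $f''>0$ and $f'''\ne0$. Consider \eqref{eq:P} with all $f_i=f$ and either choice of $\mathcal C$.
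\begin{enumerate}
\item Perfect screening is PosSLP-hard, even when the solution is unique and $A$ has entries in $\{\frac14,\frac24,\dots,\frac74\}$.
\item For every large even $n$, there is such an instance with $m=O(n^4)$ and a coordinate $o$ satisfying $0<\delta_o\le2^{-2^{n/2}}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:gap}
Consider the instances of Theorem~\ref{thm:lower}(2). Let $(x,\theta)$ be a feasible primal-dual pair with duality gap $\Gap$. Let the dual function be $\alpha$-strongly concave on a convex set that contains $\theta$ and $\theta^\star$ and is not a single point. If the Gap Safe test $a_o^\T\theta+\|a_o\|_2\sqrt{2\Gap/\alpha}<1$ succeeds, then $\Gap\le2^{-2^{n/2}}$.
\end{corollary}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Discussion}

Theorem~\ref{thm:lower} applies to every $\beta\in[1,2)$, with $y_i=2$, $\epsilon=1$ and $\bar\tau=1/2$. It applies to the logistic loss with $y_i=1$ and any $\bar\tau>0$. For each of the losses above, perfect screening is therefore \emph{equivalent to PosSLP under polynomial-time Turing reductions}. Unless PosSLP is in P, the Lasso is the only member of the family $\beta\in[1,2]$ that can be screened perfectly in polynomial time.

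Corollary~\ref{cor:gap} covers every valid curvature constant, including those produced by sphere refinement. On these instances, a solver whose gap decays geometrically needs exponentially many iterations before the test discards $o$.

\section{Conclusion}

For separable losses, the number of steps needed for exact screening depends on neither curvature nor margin. One refit per active coordinate, plus one, is enough, and the remaining work is controlled by the dictionary. For the usual divergences and the logistic loss, the only remaining obstacle is numerical precision, and it is exactly as hard as PosSLP.

These are complexity results, and we make no claim about practical speed. We do not know whether the dependence on $\kappa$ in Theorem~\ref{thm:main}, or on $R$ in Theorem~\ref{thm:nonsep}, can be removed for general losses.

\appendix

\section{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

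\begin{lemma}\label{lem:dink}
Let $\Pi=\{p\in\R^q_+:Hp=0,\ \mathbf 1^\T p=1\}$ with $q\ge2$, and let $c^1\le\dots\le c^{K+1}$ be vectors in $(-\infty,+\infty]^q$. Assume that for each $k\le K$:
\begin{itemize}
\item $p^k$ minimizes $c^k\cdot p$ on $\Pi$, and $\mu_k:=-c^k\cdot p^k>0$;
\item $c^{k+1}\cdot p^k\ge0$;
\item the nonzero entries of $p^k$ are at least $\gamma>0$.
\end{itemize}
Then $K=O(q^2\log^2(q/\gamma))$.
\end{lemma}

\begin{proof}
The sequence $\mu_k$ is nonincreasing, and
\begin{equation}\label{eq:incr}
(c^{k+1}-c^k)\cdot p^k\ge\mu_k .
\end{equation}

\emph{Step 1: $\mu_k$ halves every $h:=\lceil q(1+\log_{3/2}(2/\gamma))\rceil$ iterations.}
Fix $a$. For $k\ge a$, put $w^k=c^k-c^a+\frac{\mu_a}{2}\mathbf 1$ on the coordinates where $c^a$ is finite. These include $\supp p^k$. If $\mu_k>\mu_a/2$, then
\[
w^k\cdot p^k\le-\mu_k+\mu_a+\mu_a/2<\mu_a,\qquad (w^{k+1}-w^k)\cdot p^k>\mu_a/2 .
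\]
So some $e\in\supp p^k$ satisfies $w_e^{k+1}\ge\frac32w_e^k$, and for this $e$ we have $\mu_a/2\le w_e^k\le\mu_a/\gamma$. Each coordinate can play this role at most $1+\log_{3/2}(2/\gamma)$ times. Hence $\mu_{a+h}\le\mu_a/2$ whenever $a+h\le K$.

\emph{Step 2: a large decrease of $\mu_k$ retires a coordinate.}
The sets $L_k=\bigcup_{l\ge k}\supp p^l$ are nested and take at most $q$ values. It suffices to bound $b-a$ when $L_a=L_b=L$.

Average at most $q$ of the vectors $p^l$, $l\ge b$, whose supports cover $L$. This gives $\bar p\in\Pi$ with $c^b\cdot\bar p<0$ and $\bar p\ge\eta:=\gamma/q$ on $L$. In particular, $c^b$ is finite on $L$. For $a\le l<b$, the vector $(\bar p-\eta p^l)/(1-\eta)$ lies in $\Pi$, so
\[
0>c^b\cdot\bar p\ge\eta\,c^b\cdot p^l-(1-\eta)\mu_b .
\]
Thus $c^b\cdot p^l\le\mu_b/\eta$. Since $c^{l+1}\cdot p^l\ge0$ and $c^{l+1}\le c^b$, we obtain
\begin{equation}\label{eq:frozen}
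c^b_e-c^{l+1}_e\le q\mu_b/\gamma^2\qquad\text{for all } e\in\supp p^l .
\end{equation}

Suppose that $b-a>q$. Then some $k\in[a,a+q]$ has $\supp p^k\subseteq\bigcup_{a\le l<k}\supp p^l$. By \eqref{eq:frozen} and monotonicity, $c^{k+1}_e-c^k_e\le q\mu_b/\gamma^2$ on $\supp p^k$. Now \eqref{eq:incr} gives $\mu_k\le q\mu_b/\gamma^2$, and Step~1 gives $b-k\le h(1+\log_2(q/\gamma^2))$. In all cases $b-a=O(q\log^2(q/\gamma))$.
\end{proof}

We now prove the theorem. For a circuit $d$ with $\|d\|_\infty=1$, write $\varphi(\tau)=G(u+\tau d)$.

\emph{Line searches are short.} Let $u^\star\in U_I$ be closest to $u$, at distance $r$. We claim that $\tau(d)$ exists and is at most $\kappa r$. Otherwise there is $\tau>\kappa r$ such that $u+\tau d$ is feasible and $\varphi'(\tau)<0$. On $\supp d$ we have $\tau|d_e|>r$, so $u_e+\tau d_e$ lies strictly beyond $u_e^\star$ in the direction of $d_e$. Then $d$ is a feasible direction at $u^\star$ and $\nabla G(u^\star)^\T d\le\varphi'(\tau)<0$, a contradiction.

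\emph{Lemma~\ref{lem:dink} applies.} A vertex of $\Pi$ has minimal support in $\Pi$. If it uses both $(e,+)$ and $(e,-)$, it uses nothing else and its cost is non-negative. Otherwise $p_+-p_-$ is a circuit, and the nonzero entries of $p$ are at least $\gamma=1/(N\kappa)$. Each iteration therefore selects a circuit $d$ with $\Psi_t(d)<0$.

Since $\|d\|_\infty=1$, we have $\varphi'(\tau)\le\Psi_\tau(d)$ for all $\tau\ge0$. Hence $\varphi'(t)<0$. Moreover, $u_e>t$ for all $e\in I$ with $d_e<0$, because $\Psi_t(d)$ is finite. It follows that $\tau(d)>t$, so the cost vectors are nondecreasing along the iterations. At $\tau=\tau(d)$, either $\varphi'(\tau)\ge0$, or some $e\in I$ with $d_e<0$ has $u_e=\tau|d_e|\le\tau$. In both cases $\Psi_\tau(d)\ge0$. The lemma, with $q=2N$, bounds the number of iterations.

At termination $\Psi_t\ge0$ on $W$, so Proposition~\ref{prop:box} gives $r\le N\kappa t$. Finally, $t$ is either zero or the result of a line search, so $t\le\kappa r$.\qed

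\section{Proof of Proposition~\ref{prop:refine}}\label{app:refine}

Let $G_Z=\sum_{e\notin Z}g_e$, and let $U$ be its set of minimizers on $\{w\in\prod_eQ_e:Mw=b\}$. We show that every point of $U$ stays within $|Z|\varepsilon/N$ of $U_I$. This holds for $Z=\emptyset$ and the initial box, which meets $U_I$.

\emph{Adding a coordinate $e$ to $Z$.} Let $u^{\rm old}$ and $u^{\rm new}$ be any minimizers before and after the change. Apply Lemma~\ref{lem:split} to $w=u^{\rm old}-u^{\rm new}$ with $E=\{e\}$, so that $\|w'\|_\infty\le\varepsilon/N$. Both $u^{\rm new}+w'$ and $u^{\rm new}+w''$ lie in the box. Adding $w''$ to $u^{\rm new}$ does not decrease the new objective, and it changes the old objective by the same amount. By \eqref{eq:exch}, $u^{\rm new}+w'$ minimizes the old objective. The invariant is preserved.

\emph{A scalar inequality.} Fix $e\notin Z$ and drop the index. Let $s^-,s^0,s^+$ be the values of $g'$ at $t^-,p,t^+$. We claim that $\rho\ge0$ and
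\begin{equation}\label{eq:scalar}
(s^0-v)(w-p)\ge-\rho|w-p|\qquad\text{for all } w\in Q .
\end{equation}
If $p$ is interior to a cell, then $v=(s^-+s^+)/2$ and $\rho=(s^+-s^-)/2\ge|s^0-v|$. If $p$ is a grid point, then $v\le(s^0+s^+)/2$ when $t^+$ exists, and $v\ge(s^-+s^0)/2$ when $t^-$ exists. This gives $\rho\ge0$. For $w>p$, the point $t^+$ exists, and $v-s^0$ is at most $s^+-v$ and, when $t^-$ exists, at most $v-s^-$. The case $w<p$ is symmetric.

By \eqref{eq:scalar} and monotonicity of $g'$,
\begin{equation}\label{eq:two}
(g'(w)-v)(w-p)\ge\begin{cases}-\rho h&\text{for all } w\in Q,\\ \rho|w-p|&\text{if moreover } |w-p|\ge h.\end{cases}
\end{equation}

\emph{Shrinking preserves $U$.} Let $w\in U$. Optimality and $v\in W^\perp$ give $(\nabla G_Z(w)-v)^\T(w-p)\le0$. For $e\in Z$, the term $-v_e(w_e-p_e)$ is non-negative by the choice of $v$. Therefore
\[
\sum_{e\notin Z}(g_e'(w_e)-v_e)(w_e-p_e)\le0 .
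\]
For the index maximizing $\rho_eh_e>0$, inequality \eqref{eq:two} forces $|w_e-p_e|\le Nh_e$.

\emph{Termination.} If all $\rho_e$ vanish, then \eqref{eq:scalar} and the choice of $v$ give $\nabla G_Z(p)^\T(w-p)\ge v^\T(w-p)=0$ for every feasible $w$ in the box. So $p\in U$ and $\dist(p,U_I)\le\varepsilon$. Every other iteration at least halves an interval whose length lies between $\varepsilon/(N\kappa)$ and $2R$.\qed

\section{Proof of Theorem~\ref{thm:nonsep}}\label{app:nonsep}

Put $\rho=1/(4n(n+1))$ and $\eta=\rho/8$. Give every vector an extra coordinate, indexed by $0$ and equal to $1$. Let $H$ be the set of vectors whose other entries are either $0$ or $e^{k\eta}$, with $k$ an integer and $|k\eta|\le\log R+\eta$. Then $\log|H|=O(n\log(2n\log R))$. Some $h^\star\in H$ has the support of the promised minimizer $x^\star$ and matches its entries within a factor $e^\eta$. We show that one ridge fit either finds a minimizer or deletes at least a fraction $\rho/8$ of the current set $H$, never deleting $h^\star$. This proves the theorem.

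Start from $H'=H$. As long as some coordinate is nonzero in at least one but fewer than $|H|/(2n)$ members of $H'$, remove those members from $H'$. At the end $|H'|\ge|H|/2$. Let $E$ be the union of the supports in $H'$. For $j\in E$, set
\[
\bar\pi_j=\frac1{|H'|}\sum_{h\in H'}\frac{\mathbf 1[h_j>0]}{|\supp h|}\ \ge\ 2\rho .
\]
A non-negative matrix can be scaled by positive diagonal matrices to prescribed row and column sums whenever some matrix with the same zero pattern has these sums \citep{RS89}. Hence there is a positive $d\in\R^E$ such that the map $\pi(h)=(d_jh_j)_{j\in E}/\sum_{j\in E}d_jh_j$ has mean $\bar\pi$ over $H'$.

The map $\pi$ is projective, and the Euclidean ball of radius $\rho$ about $\bar\pi$ in the simplex avoids its boundary. The preimage $\mathcal E$ of this ball is therefore an ellipsoid of feasible points supported in $E$. Let $z$ minimize $P$ on $\mathcal E$.

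Suppose first that $\nabla P(z)$ vanishes on $E\setminus\{0\}$. If $\nabla P(z)\ge0$, then $z$ is optimal. Otherwise no optimal point is supported in $E$, and we delete $H'$.

In the remaining case, the hyperplane $\nabla P(z)^\T(x-z)=0$ is tangent to $\mathcal E$ at $z$, and $\nabla P(z)^\T(x^\star-z)\le0$. Put $\nu=(\pi(z)-\bar\pi)/\rho$ and $Y(h)=\nu^\T(\pi(h)-\bar\pi)$. If $h^\star\in H'$, then $x^\star$ is supported in $E$, and applying $\pi$ to the tangent half-space gives $Y(x^\star)\ge\rho$. Since $\|\pi(x^\star)-\pi(h^\star)\|_2\le e^{2\eta}-1\le\rho/2$, we get $Y(h^\star)\ge\rho/2$. We delete all $h\in H'$ with $Y(h)<\rho/2$. As $Y$ has mean zero on $H'$ and $Y\ge-\sqrt2$, these form at least a fraction $\rho/4$ of $H'$.\qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Preliminaries.} Call a quantity \emph{moderate} if it is at most $2^{\poly(L)}$ in absolute value. Since $F\ge0$ on feasible points, $\lambda\|x^\star\|_1\le F(0)$, so $x^\star$ and $z^\star=Ax^\star$ are moderate. Kullback--Leibler rows with $y_i=0$ are affine, and we absorb them into the linear terms $g_j$. The other $f_i$ are strictly convex, so $z^\star$ is unique.

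For the divergences, $f_i''=(\beta-1)w^{\beta-2}+(2-\beta)y_iw^{\beta-3}$ with $w=z+\epsilon$, and $|f_i'''|\le2f_i''/w$. For the logistic loss, $e^{-|z|}/4\le f_i''\le1$ and $|f_i'''|\le f_i''$. We can thus compute a moderate integer $\Lambda\ge N\kappa$ and a moderate interval $\mathcal T$, containing every $[z_i^\star-1/\Lambda,z_i^\star+1/\Lambda]$, on which
\[
2^{-\Lambda}\le f_i''\le\Lambda,\qquad|f_i'''|\le\Lambda f_i'' .
\]
On $\mathcal T$, both $f_i'$ and $f_i''$ can be evaluated within $2^{-2^k}$ in $\poly(L,k)$ operations. For roots, use bisection followed by Newton's method. The exponential can be computed on $[-1,1]$ within $2^{-p}$ by $(\log p)^{O(1)}$ rational operations \citep{Bre76,BB88}, and repeated squaring extends the range.

\emph{Initialization.} Let $\eta=1/(12\Lambda^3)$. At the points of $\eta\mathbb Z\cap\mathcal T$, approximate $f_i'$ by a fixed routine with error less than $\eta2^{-\Lambda}/2$. Interpolate linearly, and continue with slope one beyond the grid. The result is a strictly increasing function $\tilde f_i'$ that can be evaluated at any point in $\poly(L)$ operations. It takes the value $f_i'(z_i^\star)$ within $2\eta$ of $z_i^\star$.

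By Corollary~\ref{cor:pert}, the problem with losses $\tilde f_i$ has a solution within $2\eta\Lambda$ of $(x^\star,z^\star)$, and its $z$-part is unique. Algorithm~\ref{alg:refine}, run from $0$ with a moderate radius and accuracy $\eta$, yields $z^0$ with $\|z^0-z^\star\|_\infty\le3\eta\Lambda=1/(4\Lambda^2)$.

\emph{Newton steps.} Put $\varepsilon_k=2^{-2^k}/(2\Lambda^2)$ and suppose that $\|z^k-z^\star\|_\infty\le\varepsilon_k$. Compute $\alpha_i\approx f_i'(z_i^k)$ and $\omega_i\approx f_i''(z_i^k)$ within $\varepsilon_k^22^{-\Lambda}/4$. Then $\omega_i\ge f_i''(z_i^k)/2$. The bound on $f_i'''$ gives
\[
|f_i'(z_i^\star)-\alpha_i-\omega_i(z_i^\star-z_i^k)|\le f_i''(z_i^k)\Big(\frac{e^{\Lambda\varepsilon_k}-1-\Lambda\varepsilon_k}{\Lambda}+\frac{\varepsilon_k^2}{2}\Big)\le\Lambda\varepsilon_k^2f_i''(z_i^k).
\]
Replace $f_i$ by the quadratic with derivative $\alpha_i+\omega_i(z-z_i^k)$. This derivative takes the value $f_i'(z_i^\star)$ within $2\Lambda\varepsilon_k^2$ of $z_i^\star$. By Corollary~\ref{cor:pert}, the unique $z$-part $z^{k+1}$ of the solutions of the quadratic problem is within $2\Lambda^2\varepsilon_k^2=\varepsilon_{k+1}$ of $z^\star$.

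For quadratics, refits and line searches reduce to linear equations. Theorem~\ref{thm:main} therefore computes $z^{k+1}$ in $\poly(L)$ operations, although $\alpha_i$ and $\omega_i$ may have exponentially many digits.

\emph{Separation.} The optimality conditions can be written as a system of quadratic equations and inequalities of encoding length $\poly(L)$. For $\beta=p/q$, introduce the variables $(z_i+\epsilon)^{1/q}$. For the logistic loss, let $D$ be a common denominator of $A$ and replace $x_j$ by $\nu_j=e^{x_j/D}\ge1$. Then $e^{z_i}=\prod_j\nu_j^{Da_{ij}}$ is expressed by repeated squaring, and complementarity reads $(\nu_j-1)\delta_j=0$.

A feasible system of this kind has a solution of norm at most $2^{2^{\poly(L)}}$ \citep{BR10}. Append the equation $\chi\chi'=1$, where $\chi'$ is a new variable and $\chi$ is $\delta_j$, $x_j$ or $\nu_j-1$. It follows that each $\delta_j$, and each $X_j:=\max\{x_j:x\text{ optimal}\}$, is either zero or at least $2^{-2^{\poly(L)}}$.

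For a suitable $k=\poly(L)$, the point $z^k$ thus determines $E=\{j:\delta_j=0\}$. The solution set is $\{x\ge0:\supp x\subseteq E,\ Ax=z^\star\}$. Compute by linear programming
\[
\hat X_j=\max\{x_j:\ x\ge0,\ \supp x\subseteq E,\ \|Ax-z^k\|_\infty\le\varepsilon_k\}.
\]
For $x$ feasible in this program, apply Lemma~\ref{lem:split} to $(x-x^\star,Ax-z^\star)$ and the $z$-coordinates. The point $(x^\star,z^\star)+w''$ is optimal, and its first part is within $2m\kappa\varepsilon_k$ of $x$. Hence $X_j\le\hat X_j\le X_j+2m\kappa\varepsilon_k$, which decides whether $X_j=0$.\qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:gap}}\label{app:lower}

Simulating products through Taylor expansions at tiny arguments is a known device; see \citet{MS21}. Here the products must arise from minimizing one convex function, in which later gates act back on earlier ones.

Constants in $O(\cdot)$ depend only on $f$ and $\bar\tau$, and $n$ is large. After moving $\bar\tau$ slightly, we may assume that $f'(\bar\tau)$ is rational.

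\subsection{Construction}

Given a program computing $v$, replace $v$ by $2v-1$, so that the output is nonzero. Arrange the program in layers $0,\dots,2T$, with $T$ polynomial and as large as needed. Each node $a$ of layer $l\ge1$ has one or two \emph{terms} $(\sigma,p,q)$, where $\sigma=\pm1$ and $p,q$ lie in layer $l-1$, and
\[
\val(a)=\sum\sigma\val(p)\val(q).
\]
Layers $0,\dots,T$ consist of a single node of value $1$, each being the square of the previous one. Sums, differences and copies use a node of value $1$ carried through the layers. The last layer is the output node $o$. Let $n-1$ be the number of nodes, and attach a variable $\xi_a$ to each.

A \emph{quadruple} on $(a,p,q)$ consists of the four forms $\pm a\pm p\pm q$ with an even number of minus signs. It has three slots. With $\varsigma=-\sign f'''(\bar\tau)$ and $D=n^3$, let $B\xi$ list the following forms:
\begin{itemize}
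\item a quadruple on $(\varsigma\sigma\xi_a,\xi_p,\xi_q)$ for each term of each node $a$;
\item quadruples on $(\xi_a,0,0)$, added until each node fills exactly $D$ slots (at least one is added for each node);
\item the single form $\xi_0$, for the node of layer $0$.
\end{itemize}
The number $m$ of forms satisfies $D\le m\le4nD+1$. Set $\lambda=-mf'(\bar\tau)$.

Index $x\in\R^n$ by the nodes and one extra symbol $\bot$. Make the invertible change of variables
\[
\tau=\textstyle\sum_jx_j,\qquad\xi_o=x_o/4,\qquad\xi_a=(x_a-x_\bot)/4\quad(a\ne o),
\]
and define $Ax=\tau\mathbf 1+B\xi$. The rows of $B$ are integral with $\ell_1$-norm at most $3$, so $A$ has entries in $\{\frac14,\dots,\frac74\}$. The rows $\tau\pm\xi_a$ make $A$ injective. On $\R^n_+$, the objective $P_\lambda$ equals
\[
E(\tau,\xi)=\sum_if(\tau+[B\xi]_i)+\lambda\tau .
\]

\subsection{Location of the Solution}

Let $\Gamma$ be the contribution of a quadruple on $(a,p,q)$ to $E$, and let $\rho=\max(|a|,|p|,|q|)$. Taylor's formula gives
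\begin{equation}\label{eq:gadget}
\partial_\tau\Gamma=4f'(\tau)+O(\rho^2),\qquad\partial_a\Gamma=4f''(\tau)\,a+4f'''(\tau)\,pq+O(\rho^3),
\end{equation}
and symmetrically for $p$ and $q$. Put $r=n^{-2}$ and minimize $E$ subject to $|\tau-\bar\tau|\le r$, $\|\xi\|_\infty\le r$ and $\xi_o\ge0$. On this set,
\[
\partial_\tau E=m(f'(\tau)-f'(\bar\tau))+O(mr^2+r),\qquad\partial_aE=4Df''(\tau)\xi_a+O(Dr^2+1).
\]
The leading terms dominate when $|\tau-\bar\tau|=r$ and when $|\xi_a|=r$, respectively. So only the constraint $\xi_o\ge0$ can be tight at the minimizer $(\tau,\xi)$.

The corresponding $x^\star$ has $x_\bot^\star=(\tau-4\sum_a\xi_a)/(n-1)>4r$. Hence $x_j^\star>0$ for all $j\ne o$. By convexity, $x^\star$ solves \eqref{eq:P} on $\R^n_+$, and $\lambda\delta_o=\partial_oE/4$. Either $\delta_o=0$, or $\xi_o=0$ and $\delta_o=O(1/m)$, so $x^\star$ also satisfies the optimality conditions on $\R^n$. It is the unique solution, because $A$ is injective and $f''>0$ near $\bar\tau$.

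\subsection{The Solution Runs the Program}

Let $\rho_l$ be the largest $|\xi_a|$ in the layers $l,l+1,\dots$, and put $\omega=|f'''(\tau)|/(Df''(\tau))$, which has order $1/D$. Let $a$ lie in layer $l\ge1$. At most two of its slots involve layer $l-1$, and the others involve only layers $l$ and $l+1$. By \eqref{eq:gadget},
\[
\partial_aE=4Df''(\tau)(\xi_a-\hat\xi_a),\qquad\hat\xi_a=\omega\sum\sigma\xi_p\xi_q+O(\omega\rho_{l-1}^3+\rho_l^2).
\]
Optimality gives $\xi_a=\hat\xi_a$ for $a\ne o$, and $\xi_o=\max(\hat\xi_o,0)$. Hence $\rho_l=O(\omega\rho_{l-1}^2+\rho_l^2)$. Since $\rho_l\le r$, this yields $\rho_l=O(\omega\rho_{l-1}^2)$. Substituting back,
\begin{equation}\label{eq:gate}
\hat\xi_a=\omega\Big(\sum\sigma\xi_p\xi_q+O(\rho_{l-1}^3)\Big),\qquad\max(|\hat\xi_a|,\rho_l)\le3\omega\rho_{l-1}^2 .
\end{equation}

For $l\le T$, write $\xi_l$ for the variable of layer $l$. By \eqref{eq:gate}, $\rho_l=|\xi_l|$. Moreover $\rho_0>0$, since $\xi=0$ would give $\partial_0E=f'(\tau)\neq0$. Therefore $\xi_l=\omega\xi_{l-1}^2(1+O(r))$ for $1\le l\le T$, and $0<\xi_T\le r^{2^T}$.

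Put $\zeta=\omega\xi_T$ and $b_k=(3\zeta)^{2^k}/3$, so that $b_k=3b_{k-1}^2$. By induction, $\omega\rho_{T+k}\le b_k$, and $|\val(a)|\zeta^{2^k}\le b_k$ in layer $T+k$. Let $\Delta_k$ be the maximum of $|\omega\hat\xi_a-\val(a)\zeta^{2^k}|$ over that layer. Then $\Delta_0=0$, and \eqref{eq:gate} gives
\[
\Delta_k\le4b_{k-1}\Delta_{k-1}+O(\xi_Tb_{k-1}^2),\qquad\text{that is,}\qquad\frac{\Delta_k}{b_k}\le\frac43\,\frac{\Delta_{k-1}}{b_{k-1}}+O(\xi_T).
\]
Consequently
\[
\Delta_T=O\big(2^T(3r)^{2^T}\big)\,\zeta^{2^T}<\tfrac12\zeta^{2^T}.
\]
So $\hat\xi_o$ has the sign of the nonzero integer $\val(o)$, and $x_o^\star>0$ if and only if $\val(o)>0$. This proves part~1.

If $\val(o)<0$, then
\[
0<\delta_o=Df''(\tau)|\hat\xi_o|/\lambda=O(\omega\xi_T^2)\le2^{-2^{T+1}}.
\]
Take one node per layer, with $\sigma=-1$ in the last one. Then $n=2T+2$, which proves part~2.\qed

\subsection{Proof of Corollary~\ref{cor:gap}}

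The dual function is $D_\lambda(\theta)=-\sum_if^*(-\lambda\theta_i)$. At $\theta^\star$ its gradient is $\lambda z^\star$, where $z^\star=Ax^\star$, and its Hessian has entries $-\lambda^2/f''(z_i^\star)$. Hence $\alpha=O(m^2)$.

Write $\varrho=\sqrt{2\Gap/\alpha}$, $w=\theta^\star-\theta$, $\hat a=a_o/\|a_o\|_2$ and $\mu=\delta_o/\|a_o\|_2\le\delta_o$. Dual feasibility and strong concavity give
\[
0\le\lambda w^\T z^\star\le\tfrac\alpha2(\varrho^2-\|w\|_2^2),
\]
and the test says that $\hat a^\T w>\varrho-\mu$. Suppose that $\varrho>\mu$. Then both $\varrho^2-\|w\|_2^2$ and $\|w-\varrho\hat a\|_2^2$ are at most $2\varrho\mu$, so
\[
\varrho\,\hat a^\T z^\star\le\alpha\varrho\mu/\lambda+\|z^\star\|_2\sqrt{2\varrho\mu}.
\]
The entries of $a_o$ lie in $[\frac12,\frac32]$ and those of $z^\star$ equal $\bar\tau+O(r)$. Thus $\hat a^\T z^\star\ge\|z^\star\|_2/4$, while $\alpha\mu/\lambda\le\|z^\star\|_2/8$ for large $n$. It follows that $\varrho\le128\mu$. In all cases $\Gap=\alpha\varrho^2/2=O(m^2\delta_o^2)\le2^{-2^{n/2}}$.\qed

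\end{document}
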